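# Limits of Quantum Speedup for Robust Reinforcement Learning with KL Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust reinforcement learning with a Kullback–Leibler (KL) uncertainty set of radius at least $\log(1/p)$, where $p$ bounds the positive nominal transition probabilities from below. Wang, Deng, Bastian and Zou showed that this problem has sample complexity $\widetilde\Theta(SA/p)$ for $S$ states and $A$ actions, whatever the effective horizon $H$. Both $A$ and $1/p$ are costs of search, so one expects a quantum generative model to replace them by their square roots. We prove that neither exponent can be lowered in a horizon-free bound linear in $S$. In particular, with two actions, $H\ge1/p$ and $S\ge p^{-2}$, every quantum learner needs $\widetilde\Omega(S/p)$ queries. For safety and goal-reaching rewards, we determine the quantum query complexity up to logarithmic factors at every horizon, provided $S$ is large enough. Unlike the classical complexity, it grows with the horizon.

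## 1 Introduction

Robust reinforcement learning (RL) guards against a mismatch between a simulator and the environment in which a policy is deployed. The learner has access to a nominal kernel $P^0$ and is evaluated against the worst kernel in

$$\mathcal P(\delta)=\prod_{s,a}\{P_{s,a}:\mathrm{KL}(P_{s,a}\|P^0_{s,a})\le\delta\}.$$

Wang, Deng, Bastian and Zou [1] bound the sample complexity of this problem at every radius. For $\delta\ge\log(1/p)$ they reduce it to worst-path RL and, using [2], obtain the minimax rate $\widetilde\Theta(SA/p)$. A polynomial improvement of this rate therefore requires stronger access to the simulator.

Running the simulator in superposition seems ideally suited to the task. No mean has to be estimated, and each Bellman update only searches for the worst successor and the best action. Quantum search performs the update in $\widetilde O(\sqrt{A/p})$ queries. Backward induction then solves any instance that is acyclic in a known order, apart from absorbing states, with $\widetilde O(S\sqrt{A/p})$ queries. This includes the hard instance that [1] uses in this regime.

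We show that the speedup can disappear when the instance has cycles.

- **The classical rate can be optimal for quantum learners.** We prove a quantum lower bound of $\widetilde\Omega(SA/p)$ at long horizons when $A$ is constant, and also when $p$ is constant. It holds even for accuracy $\epsilon=H/5$.
- **The horizon determines the available speedup.** For two basic reward classes, we give matching upper and lower bounds (Table 1).
- **Dependent searches cannot be batched.** Our main tool is an adversary bound for successive searches in one shared table, where the answers in each round determine the next round's targets.

| Reference | Access | Rewards | Complexity, up to logarithms | Condition |
|---|---|---|---|---|
| [1, 2] | classical | arbitrary | $SA/p$ | |
| This work | quantum | safety | $S\sqrt{(A+\min\{H,1/p\})/p}$ | $S\ge\min\{H,1/p\}^2$ |
| This work | quantum | goal | $S\sqrt{A\min\{H,A\}/p}$ | $S\ge\min\{H,A\}^2$ |
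| This work | quantum | arbitrary | $SA/p$ | Corollary 3.4 |

*Table 1: Matching upper and lower bounds for $\delta\ge\log(1/p)$.*

### 1.1 Related Work

**Robust and worst-path RL.** Robust dynamic programming is developed in [4], and classical bounds for KL sets appear in [1, 5, 6]. Worst-path RL was introduced in [3] and studied with a generative model in [2]. Our results also apply to iterated CVaR at risk level at most $p$, which has the same Bellman equation.

**Quantum RL and graph search.** Quantum generative models for standard MDPs are studied in [7, 8]. The horizon dependence of the lower bound in [7] comes from mean estimation, which plays no role here. Single-source shortest paths with $n$ vertices and $m$ edges have quantum query complexity $\widetilde\Theta(\sqrt{nm})$ in the adjacency-array model [9], the analogue of $S/\sqrt p$. We know of no earlier quantum lower bound for worst-path RL beyond the $S\sqrt{A/p}$ that standard search arguments give.

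**Lower bound techniques.** Our argument is an adversary bound [12, 13]. Tracking which input registers have left the uniform superposition follows [14, 15]. The closest uses of dependent lookups that we know are the parallel-query bounds for hash chains in [16] and hidden-pointer chasing in classical streams [17]. The hard MDP uses dual-rail monotone circuits [18], bit-by-bit routing with random endpoints [19], and perfect hash families [20].

## 2 Problem Formulation and Preliminaries

Consider an MDP with $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. Write $H=1/(1-\gamma)$, and let $\operatorname{supp}(s,a)$ be the support of $P^0_{s,a}$. Throughout, every positive entry of $P^0$ is at least a known $p\le1/2$, and $\delta\ge\log(1/p)$.

The robust value of a stationary, possibly randomized policy is $V^\pi=\inf_{P\in\mathcal P(\delta)}V^\pi_P$. The policy is $\epsilon$-optimal if $\|V^*-V^\pi\|_\infty\le\epsilon$.

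### 2.1 Worst-Path Reduction

Each KL ball contains every point mass on the nominal support and gives no mass to other states. Hence, as observed in [1, Section 3.3],

$$Q^*(s,a)=r(s,a)+\gamma\min_{s'\in\operatorname{supp}(s,a)}V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).\tag{1}$$

In a **safety instance**, one absorbing state $s_-$ has reward 0 and all other states have reward 1. Set $F_0=\{s_-\}$ and

$$F_{j+1}=F_j\cup\{s:\operatorname{supp}(s,a)\cap F_j\ne\emptyset\text{ for every }a\}.$$

In a **goal instance**, one absorbing state $s_+$ has reward 1 and all other states have reward 0. Set $F_0=\{s_+\}$ and

$$F_{j+1}=F_j\cup\{s:\operatorname{supp}(s,a)\subseteq F_j\text{ for some }a\}.$$

Let $\tau(s)=\min\{j:s\in F_j\}$, possibly infinite. Substitution in (1) gives $V^*=H(1-\gamma^\tau)$ for safety instances and $V^*=H\gamma^\tau$ for goal instances.

### 2.2 Quantum Generative Model

A quantum generative model is a unitary $G$ satisfying

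$$G|s,a\rangle|0\rangle=|s,a\rangle\sum_{s'}\sqrt{P^0(s'|s,a)}\,|s'\rangle,\tag{2}$$

where $|0\rangle$ is a fixed basis state. A query is one possibly controlled use of $G$ or $G^{-1}$. A learner may use unlimited computation and memory. It must return an $\epsilon$-optimal policy with probability at least $2/3$, for every instance in the class and every $G$ satisfying (2).

Some definitions allow an auxiliary state to be attached to $s'$ [7]. Our upper bounds tolerate this, and our lower bounds hold without it.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[X,Y]=XY-YX$, and $\|\cdot\|$ for the vector or operator norm. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(SAH/(p\epsilon))$. The lower bounds hide only powers of $\log S$.

## 3 Main Results

The upper bound comes from computing the sets $F_j$ in order.

> **Algorithm 1: Quantum level-set iteration**
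>
> 1. Initialize $F_0$ and set $J=\lceil H\log(H/\epsilon)\rceil$.
> 2. For $j=0,\dots,J-1$, find $F_{j+1}\setminus F_j$ by the searches in Appendix B. Stop if it is empty.
> 3. For a safety instance, give each $s\ne s_-$ an action whose successors all have $\tau\ge\min\{\tau(s),J\}-1$.
> 4. For a goal instance, give each $s\in F_J\setminus F_0$ an action supported in $F_{\tau(s)-1}$, and give other states any action.

### 3.1 Query Complexity Upper Bound

**Theorem 3.1.** For $0<\epsilon<H/4$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $2/3$. Its query complexity on safety and goal instances is, respectively,

$$\widetilde O\left(S\sqrt{\frac{A+\min\{H,1/p\}}p}\right)\qquad\text{and}\qquad\widetilde O\left(S\sqrt{\frac{A\min\{H,A\}}p}\right).$$

Each minimum reflects a choice between searching afresh at every level and storing transitions in advance. The next results show that, when $S$ is large, the better of these two strategies is optimal.

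### 3.2 Query Complexity Lower Bounds

In this subsection, $S\ge3$, $A\ge2$, $\gamma\ge1/2$ and $0<\epsilon<H/4$.

**Theorem 3.2.** Every quantum learner for safety instances needs

$$\widetilde\Omega\left(S\sqrt{\frac{A+\min\{H,1/p,\sqrt S\}}p}\right)\text{ queries.}$$

**Theorem 3.3.** Every quantum learner for goal instances needs

$$\widetilde\Omega\left(S\sqrt{\frac{A\min\{H,A,\sqrt S\}}p}\right)\text{ queries.}$$

Both proofs use an MDP that performs $k$ rounds of lookups in a table hidden in its transitions. If all lookup targets were known in advance, searching for them together would save a factor $\sqrt k$. In our instance each round's targets depend on the previous round's answers, and we prove that the saving is lost. Cycles let all rounds share the same table states, which keeps $S$ small.

Taking $O(p^{-1}\log(SA))$ classical samples per pair reveals every support and hence solves (1). This gives the following consequence.

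**Corollary 3.4.** For arbitrary rewards, the quantum query complexity is $\widetilde\Theta(SA/p)$ in each of these regimes:

1. $A=O(1)$, $H\ge1/p$ and $S\ge p^{-2}$;
2. $p=\Omega(1)$, $H\ge A$ and $S\ge A^2$.

In particular, a general quantum upper bound $\widetilde O(SA^\alpha p^{-\beta})$ requires $\alpha\ge1$ and $\beta\ge1$.

### 3.3 Tightness of Upper and Lower Bounds

Under the conditions in Table 1, Theorems 3.1–3.3 match. The gain below is $SA/p$ divided by the quantum complexity, with logarithms omitted.

**Case 1: Safety instances.** A long horizon removes the speedup in $1/p$ whenever $A\le1/p$.

| Range | Complexity | Gain |
|---|---|---|
| $\min\{H,1/p\}\le A$ | $S\sqrt{A/p}$ | $\sqrt{A/p}$ |
| $A\le H\le1/p$ | $S\sqrt{H/p}$ | $A/\sqrt{pH}$ |
| $A\le1/p\le H$ | $S/p$ | $A$ |

**Case 2: Goal instances.** A long horizon removes the speedup in $A$.

| Range | Complexity | Gain |
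|---|---|---|
| $H\le A$ | $S\sqrt{AH/p}$ | $\sqrt{A/(pH)}$ |
| $H\ge A$ | $SA/\sqrt p$ | $1/\sqrt p$ |

## 4 Conclusion

The worst-path rate for KL-robust RL remains optimal under quantum access when the horizon and state space are large and either $A$ or $p$ is constant. At shorter horizons a speedup exists, and we have identified it for safety and goal rewards. The horizon matters because quantum search benefits from seeking many targets at once, while a cyclic MDP can force those targets to be found in sequence.

## A Limitation

For arbitrary rewards, a gap remains in general outside the regimes of Corollary 3.4. Classical sampling and value iteration with minimum finding [11] give the upper bound $\widetilde O(\min\{SA/p,\,HS\sqrt{A/p}\})$. We do not know whether the $\sqrt S$ terms in Theorems 3.2 and 3.3 are necessary. Radii below $\log(1/p)$ are not treated.

## B Proof of Theorem 3.1: Upper Bound Analysis

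### B.1 Search primitives

We use amplitude amplification [10] in the following form. Suppose a circuit produces a marked outcome with probability $q$, where $q=0$ or $q\ge q_0$. With error at most $\zeta$, one can find a marked outcome in $O(q^{-1/2}\log(1/\zeta))$ calls, or report $q=0$ in $O(q_0^{-1/2}\log(1/\zeta))$ calls. This has two consequences.

1. Testing whether $\operatorname{supp}(s,a)$ meets a known set costs $\widetilde O(p^{-1/2})$. By binary search, so does finding the first element of the intersection in a given order.
2. Suppose each of $n$ items can be tested at cost $c$. Finding the first marked item costs $\widetilde O(c\sqrt n)$. Listing all $z$ marked items costs $\widetilde O(c\sqrt{n(z+1)})$, since $\sum_{i\le z}\sqrt{n/i}\le2\sqrt{nz}$.

We run inner tests coherently, with error inverse polynomial in $SA/p$. Algorithm 1 executes $J'\le\min\{J,S\}$ rounds, so logarithmic overhead makes the total error at most $0.01$. We therefore analyze error-free subroutines. Aborting at ten times the bound on expected cost loses at most another $0.1$.

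### B.2 Safety instances

We use a randomized form of watched literals [21]. Order each state's actions uniformly at random. At the start of round $j$, each $s\notin F_j$ *watches* its first action whose support avoids $F_{j-1}$, where $F_{-1}=\emptyset$.

Call a watched action *hit* if its support meets $F_j$. For each hit, find the first action avoiding $F_j$, at cost $\widetilde O(\sqrt{A/p})$, and watch it instead. If none exists, put $s$ in $F_{j+1}$ and retain its watched action.

The final watched actions satisfy step 3. Under this policy, $\min\{\tau,J\}$ decreases by at most one per step. Thus $V^\pi\ge H(1-\gamma^{\min\{\tau,J\}})\ge V^*-\epsilon$.

Every watched action is a strict record of $\min_{s'\in\operatorname{supp}(s,a)}\tau(s')$ in the random order. The total number $Z$ of watched actions therefore satisfies $\mathbb EZ\le S(1+\log A)$. Each is hit at most once, so replacements cost $\widetilde O(S\sqrt{A/p})$ in expectation.

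There are two ways to detect hits. Listing the $z_j$ hits in each round costs, up to logarithms,

$$\sum_{j<J'}\sqrt{S(z_j+1)/p}\le\sqrt{SJ'(Z+J')/p},$$

which is $\widetilde O(S\sqrt{H/p})$ in expectation. Alternatively, we learn each watched action's entire support from $\widetilde O(1/p)$ samples, at expected total cost $\widetilde O(S/p)$. Choosing the cheaper method proves the first bound.

### B.3 Goal instances

The actions in step 4 are optimal on $F_J$, and $V^*\le H\gamma^J\le\epsilon$ elsewhere. Testing whether a state enters $F_{j+1}$, and finding a suitable action, costs $\widetilde O(\sqrt{A/p})$. Each state enters once, so listing the new states in every round costs $\widetilde O(S\sqrt{AH/p})$ by the same Cauchy–Schwarz inequality.

Alternatively, order the states at random and let each pair $(s,a)$ watch the first element of $\operatorname{supp}(s,a)\setminus F_j$. Search again only when that element enters the level set. When none remains, the support lies in $F_j$. Watched successors are strict records of $\tau$, so each pair has at most $1+\log S$ of them in expectation. The expected cost is $\widetilde O(SA/\sqrt p)$. The cheaper method gives the second bound. ∎

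## C Lower Bound Proof

### C.1 Progress operators and the search bound

Our random instances are determined by independent uniform coordinates. Store each coordinate in a register initialized to the uniform superposition $|+\rangle$, and control the oracle on these registers. Measuring them at the end reproduces the joint law of the instance and the learner's output. For each register, let $\Pi=I-|+\rangle\langle+|$.

Every hard instance has both absorbing states $s_+$ and $s_-$, with rewards 1 and 0. We label states so that $|0\rangle=|s_+\rangle$, and take $G=\sum_{s,a}|s,a\rangle\langle s,a|\otimes G_{s,a}$. We use four facts.

**(a)** Let $\Phi$ be Hermitian and act on the input registers. A query changes its expectation by at most $\max_{s,a}\|[\Phi,G_{s,a}]\|$. The learner's other operations leave it unchanged.

**(b)** For anti-Hermitian $B$, we have $\|[\Phi,e^B]\|\le\|[\Phi,B]\|$, since $[\Phi,e^B]=\int_0^1e^{\xi B}[\Phi,B]e^{(1-\xi)B}\,d\xi$.

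**(c)** Suppose $M$ projects onto a correct guess of an $n$-valued component of a register. Then $\|M(I-\Pi)\|\le n^{-1/2}$, as one sees by fixing the guess.

**(d)** Suppose all but one action at $s$ satisfy $Q^*(s,a)\le V^*(s)-H/2$. Then an $\epsilon$-optimal policy gives the remaining action probability above $1/2$. This follows from $V^\pi(s)\le\sum_a\pi(a|s)Q^*(s,a)$ and $\epsilon<H/4$.

**Lemma C.1.** Both classes require $\Omega(S\sqrt{A/p})$ queries.

*Proof.* Give each of the other $S-2$ states a uniform special action leading to $s_+$. Its other actions lead to $s_-$ with probability $p$ and to $s_+$ otherwise. With $\theta=\arcsin\sqrt p\le2\sqrt p$, take

$$G_{s,a}=\exp\big(\theta\,(I-|a\rangle\langle a|)_s\otimes(|s_-\rangle\langle s_+|-|s_+\rangle\langle s_-|)\big),$$

where the first factor acts on the register holding the special action of $s$.

The expectation of $\sum_s\Pi_s$ starts at zero and changes by at most $2\theta/\sqrt A$ per query. The action gap is $\gamma H\ge H/2$. By (c) and (d), the final state $\psi$ has $\|\Pi_s\psi\|\ge\sqrt{2/3}-A^{-1/2}>0.1$ for every such $s$. The bound follows. ∎

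### C.2 A hidden table and its progress operator

Let $k=2^\ell\ge16$, $\nu=200\ell$ and $W=\nu w$, for an integer $w\ge k$. Identify $[k]$ with $\{0,1\}^\ell$, and let $\Sigma=[k]^\nu$ with bitwise XOR. There are $W$ *blocks*, divided into $\nu$ groups of size $w$. Write $g(b)$ for the group of block $b$, and $x[g]$ for the $g$-th component of $x\in\Sigma$.

A *key* is a triple $\kappa=(t,b,u)\in[k]\times[W]\times[k]$, consisting of a round, a block and an address. Its register holds a *location* $\sigma_\kappa$ in a finite set and a *payload* $y_\kappa\in\Sigma$. All locations and payloads are independent and uniform. Define

$$\kappa(t,b,x)=(t,b,x[g(b)]),\qquad f_t(x)=\bigoplus_{b\in[W]}y_{\kappa(t,b,x)},\qquad x_1=0,\quad x_{t+1}=f_t(x_t).$$

The $kW$ keys $\kappa(t,b,x_t)$ are the *path keys*. The task is to output their payloads.

For $t<t'$, let $f_{t,t'}=f_{t'-1}\circ\cdots\circ f_{t+1}$, so that $x_{t'}=f_{t,t'}(x_{t+1})$. Let $\operatorname{cp}(f_{t,t'})$ be the probability that two independent uniform inputs have the same image.

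For $x\ne x'$, the value $f_t(x)\oplus f_t(x')$ is uniform. Since rounds are independent, $\mathbb E\operatorname{cp}(f_{t,t'})\le k/|\Sigma|$. Markov's inequality and a union bound show that

$$\mathcal E_{t'}=\{\operatorname{cp}(f_{t,t'})\le100k^2/|\Sigma|\text{ for all }t<t'\}$$

has probability at least $0.99$.

Let $P_{t,x}$ project onto the tables satisfying $\mathcal E_t$ and $x_t=x$. It is diagonal in the standard basis and acts only on rounds before $t$. On round $t$, define the commuting operators

$$n_{t,x}=\sum_b\Pi_{\kappa(t,b,x)},\qquad\bar n_t=\frac1k\sum_{b,u}\Pi_{(t,b,u)},\qquad\varphi_{t,x}=\max\{n_{t,x}-W/4,\ \bar n_t\}.$$

Note that $\bar n_t$ is the average of $n_{t,x}$ over $x$. Our progress operator is

$$\Phi=\sum_{t,x}P_{t,x}\varphi_{t,x}.$$

**Lemma C.2.** The expectation of $\Phi$ starts at zero. If the learner outputs all path payloads with probability at least $0.66$, the final expectation is at least $kW/4$.

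*Proof.* Every $\varphi_{t,x}$ annihilates the initial state. Now fix $t,b$, and let $M_x$ project onto the event that the guess for $(t,b)$ equals $y_{\kappa(t,b,x)}$. Consider the projectors

$$M=\sum_xP_{t,x}M_x,\qquad\Pi'_{t,b}=\sum_xP_{t,x}\Pi_{\kappa(t,b,x)}.$$

The final state has $\|M\psi\|^2\ge0.65$, while (c) gives $\|M(I-\Pi'_{t,b})\|\le|\Sigma|^{-1/2}$. Hence $\|\Pi'_{t,b}\psi\|^2\ge1/2$. Finally, $\Phi\succeq\sum_{t,b}\Pi'_{t,b}-(kW/4)I$. ∎

### C.3 The commutator bound

The next lemma is the core of the proof. A query can touch all $k$ rounds, but its bound contains no factor $\sqrt k$.

**Lemma C.3.** Fix a block $b$. For each of its $k^2$ keys, let $E_\kappa$ be a diagonal projector on that key's register. Suppose that, for every payload, $E_\kappa$ accepts at most a fraction $\rho$ of the locations. Let $|o\rangle$ and the vectors $|c_\kappa\rangle$ be orthonormal, and put

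$$N=\sum_\kappa E_\kappa\otimes|c_\kappa\rangle\langle o|.$$

Then $\|[\Phi,N]\|=\|[\Phi,N^*]\|\le\sqrt{12\rho}$.

*Proof.* Put $C_\kappa=[\Phi,E_\kappa]$. By orthonormality, it suffices to show $\sum_\kappa C_\kappa^*C_\kappa\preceq12\rho I$.

**Step 1: One key.** For $\kappa$ in round $t$, write $\varphi_{t,x}=\varphi'+\Delta_{x,\kappa}\Pi_\kappa$, where $\varphi'$ and $\Delta_{x,\kappa}$ are functions of the other projectors of that round. Every $P_{t',x}$ commutes with $E_\kappa$, so

$$C_\kappa=\sum_xP_{t,x}\Delta_{x,\kappa}[\Pi_\kappa,E_\kappa].\tag{3}$$

Let $|e_\kappa\rangle=\rho^{-1/2}E_\kappa|+\rangle$. Both $v=|+\rangle$ and $v=|e_\kappa\rangle$ satisfy

$$\sum_\sigma|v(\sigma,y)|^2\le1/|\Sigma|\quad\text{for every }y.\tag{4}$$

Since $[\Pi_\kappa,E_\kappa]=\sqrt\rho\,(|e_\kappa\rangle\langle+|-|+\rangle\langle e_\kappa|)$, we obtain

$$[\Pi_\kappa,E_\kappa]^*[\Pi_\kappa,E_\kappa]\preceq2\rho\,(|+\rangle\langle+|+|e_\kappa\rangle\langle e_\kappa|)\preceq4\rho I.\tag{5}$$

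**Step 2: Few pointers allow a large increment.** Let $n'_{t,x}$ and $\bar n'_t$ be the sums $n_{t,x}$ and $\bar n_t$ with block $b$ omitted. Let $L_{t,x}$ be the spectral projector for $n'_{t,x}-\bar n'_t\ge W/8$.

Changing $\Pi_\kappa$ from 0 to 1 raises $\bar n_t$ by $1/k$. It raises $n_{t,x}$ by 1 if $\kappa=\kappa(t,b,x)$ and leaves it unchanged otherwise. Thus $0\preceq\Delta_{x,\kappa}\preceq I$. An increment above $1/k$ requires both $\kappa=\kappa(t,b,x)$ and $n'_{t,x}+1-W/4>\bar n'_t$. As $W\ge8$,

$$\Delta_{x,\kappa}^2\preceq k^{-2}I+\mathbf 1\{\kappa=\kappa(t,b,x)\}L_{t,x}.\tag{6}$$

Fix the eigenvalues of all projectors $\Pi$ in round $t$. For uniform $x$, the number $n'_{t,x}$ is a sum of $\nu$ independent terms in $[0,w]$, with mean $\bar n'_t$. Hoeffding's inequality gives

$$|\{x:L_{t,x}=1\}|\le e^{-\nu/32}|\Sigma|.\tag{7}$$

**Step 3: Different rounds are nearly orthogonal.** Take any vectors $v_\kappa$ satisfying (4), and define

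$$R_t=\sum_xP_{t,x}L_{t,x},\qquad K_t=\sum_xP_{t,x}\,(|v_\kappa\rangle\langle+|)_{\kappa=\kappa(t,b,x)},\qquad X_t=R_tK_t=K_tR_t.$$

The two factors commute because $L_{t,x}$ does not act on block $b$. Also, $R_t$ is a projector and $\|K_t\|\le1$. Hence $\|X_{t'}^*X_t\|\le\|R_{t'}K_t\|$.

Let $t<t'$. Use the standard basis in rounds before $t'$, and a product eigenbasis of the projectors $\Pi$ in all remaining rounds. In this basis $R_{t'}$ is diagonal. Fix the registers before round $t$, which determines $x_t$. Then fix every other register except $\kappa(t,b,x_t)$. The resulting orthogonal subspaces are preserved by both $R_{t'}$ and $K_t$.

On one such subspace, $x_{t'}=f_{t,t'}(y\oplus z)$, where $y$ is the free payload and $z$ and $f_{t,t'}$ are fixed. The set $\mathcal B=\{x:L_{t',x}=1\}$ is also fixed. If $\operatorname{cp}(f_{t,t'})>100k^2/|\Sigma|$, then $R_{t'}$ vanishes on the subspace. Otherwise (4), Cauchy–Schwarz and (7) bound the squared norm of $R_{t'}K_t$ there by

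$$\Pr_{y\text{ uniform}}\big[f_{t,t'}(y)\in\mathcal B\big]\le\sqrt{|\mathcal B|\operatorname{cp}(f_{t,t'})}\le10k\,e^{-\nu/64}\le10k^{-3}\le k^{-2}.$$

Therefore $\|X_{t'}^*X_t\|\le1/k$ for $t\ne t'$. The operator $\sum_tX_tX_t^*$ has the same norm as the block matrix $(X_t^*X_{t'})_{t,t'}$, so

$$\Big\|\sum_tX_tX_t^*\Big\|\le\max_t\sum_{t'}\|X_t^*X_{t'}\|\le2.\tag{8}$$

**Step 4: Summation.** Insert (5) and (6) into $C_\kappa^*C_\kappa$ using (3). The terms containing $k^{-2}$ contribute at most $4\rho I$ over all $k^2$ keys. The remaining terms are at most

$$2\rho\sum_{t,x}P_{t,x}L_{t,x}\big(|+\rangle\langle+|+|e_\kappa\rangle\langle e_\kappa|\big)_{\kappa=\kappa(t,b,x)}.$$

Applying (8) once with $v_\kappa=|+\rangle$ and once with $v_\kappa=|e_\kappa\rangle$ bounds this by $8\rho I$. ∎

### C.4 A monotone filter

The hard MDP must deliver each payload to the correct round using only AND and OR gates. Several payloads may pass through the same place, so we need a way to separate them.

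The *dual-rail code* of $z\in\{0,1\}^m$ consists of the $2m$ bits $\mathbf 1\{z_j=\beta\}$, called rails. De Morgan's laws turn any circuit on $z$ into a monotone circuit on this code, with constant-factor overhead.

**Lemma C.4.** For integers $m,\lambda\ge2$, there is a Boolean encoding $\operatorname{enc}$ of subsets of $\{0,1\}^m$, of length $\operatorname{poly}(m,\lambda)$, such that:

1. $\operatorname{enc}(Z)=\bigvee_{z\in Z}\operatorname{enc}(\{z\})$.
2. ORs of coordinates of $\operatorname{enc}(\{z\})$ give the dual-rail code of $z$.
3. For each $j,\beta$, a monotone circuit of size $\operatorname{poly}(m,\lambda)$ maps $\operatorname{enc}(Z)$ to $\operatorname{enc}(\{z\in Z:z_j=\beta\})$ whenever $|Z|\le\lambda$.

*Proof.* Let $q=\lceil2\log_2\lambda\rceil$. A random linear map to $\{0,1\}^q$ is injective on a given set of at most $\lambda$ strings with probability at least $1/2$. There are at most $2^{m\lambda}$ nonempty sets of this kind. Hence there exist $m\lambda+1$ linear maps $\eta_\alpha$ such that each set is mapped injectively by at least one of them. Define

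$$\operatorname{enc}(Z)_{\alpha,c,j,\beta}=\mathbf 1\{\exists z\in Z:\eta_\alpha(z)=c,\ z_j=\beta\}.$$

Property 1 is immediate. For property 2, fix $\alpha$ and take the OR over $c$.

For property 3, take a monotone circuit computing $\operatorname{enc}(\{z\})$ from the dual-rail code of $z$. AND each output with the rail $(j,\beta)$, and call the resulting circuit $h$. Output

$$\bigwedge_\alpha\bigvee_c h\big(\operatorname{enc}(Z)_{\alpha,c,\cdot,\cdot}\big).$$

By monotonicity, the term for each $\alpha$ dominates the desired encoding. If $\eta_\alpha$ is injective on $Z$, each argument of $h$ is zero or the code of one string. That term then equals the desired encoding. ∎

### C.5 Hard MDP design

Set $\lambda=\lceil\log_2S\rceil+9$ and $\Lambda=\lambda^C$, for a sufficiently large absolute constant $C\ge2$. Let

$$\mu=\min\{H,1/p,\sqrt S\}\ \text{ (safety)},\qquad\mu=\min\{H,A,\sqrt S\}\ \text{ (goal)}.$$

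If $\mu<768\Lambda$, Lemma C.1 already proves the theorem. Otherwise let $k\ge16$ be the largest power of two not exceeding $\mu/(48\Lambda)$, and set $w=\lfloor S/(k\Lambda)\rfloor\ge k$.

**States as gates.** Call a state *true* if $\tau(s)<\infty$. A *choice state* has two actions leading deterministically to its two inputs, and its other actions copy the first. A *chance state* moves to each input with probability $1/2$ under every action.

| Class | Choice state | Chance state | Constant true | Constant false $o$ |
|---|---|---|---|---|
| safety | AND | OR | $s_-$ | $s_+$ |
| goal | OR | AND | $s_+$ | $s_-$ |

By the definition of $F_j$, the true states form the least solution of the gate equations.

**The circuit.** Each key's location includes a uniform *slot* in $[k]$. The *packet* of a key $\kappa$ in round $t$ is the string $(t,y_\kappa)$, of length $m=(\nu+1)\ell$. The circuit has four parts.

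1. **Columns.** For each $(t,g,u)$, a column state is the AND of the $\ell$ pointer rails asserting $x_t[g]=u$. The column of $\kappa=(t,b,u)$ is $c_\kappa=(t,g(b),u)$. Keys in one block have distinct columns.

2. **Rows.** For each block $b$, slot $i$ and coordinate $e$ of the encoding, there is a row state. A key *belongs* to this row if it is in block $b$, has slot $i$, and its packet's encoding has a 1 in coordinate $e$. The row is to compute the OR of the columns of these keys. Only the rows depend on the table.

3. **Routing.** Each block has nodes $(j,v)$ for $0\le j\le\ell$ and $v\in\{0,1\}^\ell$, each holding an encoding. Node $(0,i)$ consists of the rows of slot $i$. Node $(j,v)$ has two parents at level $j-1$, whose labels agree with $v$ outside bit $j$. It applies the filter $z_j=v_j$ to each parent and ORs the results. Thus a packet of round $t$ in slot $i$ follows the nodes $(j,\,t_1\cdots t_j\,i_{j+1}\cdots i_\ell)$ and ends at $(\ell,t)$.

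4. **Pointers.** Extract the payload rails at node $(\ell,t)$ of every block. A balanced tree of dual-rail XOR gates combines them into the rails of $x_{t+1}$. These gates map all-zero inputs to all-zero outputs. The rails of $x_1$ are constants.

For each extracted payload bit, add a *decision state*. Its first two actions lead to that bit's two rails, and its other actions lead to $s_-$.

There are $O(k^2\nu\ell)$ gates for columns and $kw\operatorname{poly}(\lambda)$ other states. Since $k\le w$, the total is at most $kw\Lambda\le S$ for large $C$. Unused states lead to $s_+$. Cutting the wires from columns to rows leaves an acyclic circuit of depth at most $\Lambda$.

**Safety rows.** A location is just a slot. For a given row, let $E_\kappa$ indicate that $\kappa$ belongs to it, and form $N$ as in Lemma C.3. Here $\rho=1/k$. For every action, use

$$G_{s,a}=\exp\big(2\sqrt p\,(N-N^*)\big).\tag{9}$$

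Suppose $D\ge1$ keys belong to the row and $4pD\le1/2$. Applied to $|s_+\rangle$, (9) gives each of their columns amplitude $\sin(2\sqrt{pD})/\sqrt D\ge\sqrt p$. It gives $s_+$ amplitude $\cos(2\sqrt{pD})\ge1/\sqrt2$. The squared amplitudes define the nominal transition. If $D=0$, the row leads to $s_+$. In either case it computes the required OR.

**Goal rows.** Form $\lambda$ disjoint bands of $A'=\lfloor A/\lambda\rfloor\ge24k\lambda$ actions. Leftover actions lead to $s_-$. A location consists of a slot and one action from each band.

For a row and an action $a$, let $E_\kappa$ indicate that $\kappa$ belongs to the row and its location contains $a$. Form $N$ as before, now with $\rho=1/(kA')$.

Fix a smooth real function $\chi$ supported in $[-1.2,-0.8]$ with $\chi(-1)=-2$, and let $U=I+\chi(N+N^*)$. On a table where $D$ keys have $E_\kappa=1$, the eigenvalues of $N+N^*$ lie in $\{0,\pm\sqrt D\}$. Thus $U|s_-\rangle=|c_\kappa\rangle$ if $\kappa$ is the only such key, and $U|s_-\rangle=|s_-\rangle$ if $D\ne1$. Use

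$$G_{s,a}=\exp\big(\arcsin(\sqrt p)\,(Y-Y^*)\big),\qquad Y=U|s_-\rangle\langle s_+|.\tag{10}$$

The action leads to the basis state $U|s_-\rangle$ with probability $p$, and to $s_+$ otherwise. The row therefore computes the OR of the columns of those of its keys that are alone on some action.

**Valid tables.** Call a table *valid* if:

- every routing node lies on the routes of at most $\lambda$ path keys;
- every slot of every block contains at most $6k\lambda$ keys;
- in the goal case, every path key has an action shared with no other key of its block and slot.

The path depends only on payloads, so it is independent of locations. The load of a routing node is then binomial with mean 1, and exceeds $\lambda$ with probability at most $1/(\lambda+1)!\le2^{-\lambda}$. A slot's size is binomial with mean $k$, and exceeds $6k\lambda$ with probability at most $2^{-\lambda}$ by the Chernoff bound. Given slots of the permitted size, a key shares its action in each band with probability at most $1/4$, independently across bands.

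Each condition involves at most $S$ events. The table is therefore valid with probability at least $1-3S2^{-\lambda}>0.99$. For a valid safety table, $4pD\le24pk\lambda\le1/2$. Thus every valid table defines an instance of the required class, with an oracle satisfying (2).

**Lemma C.5.** On a valid table, an $\epsilon$-optimal policy determines all path payloads.

*Proof.* Let $\mathcal C_j=\{(t,g,x_t[g]):t\le j,\ g\in[\nu]\}$, and suppose exactly the columns in $\mathcal C_j$ are true. In each slot, the rows then encode exactly the packets of its path keys from rounds $t\le j$.

By validity and Lemma C.4, all these packets are routed without error. The payload rails are correct for $t\le j$ and zero for $t>j$. One pass through the circuit therefore turns $\mathcal C_j$ into $\mathcal C_{\min\{j+1,k\}}$.

Starting from $\mathcal C_0=\emptyset$, we conclude that the least solution has true columns $\mathcal C_k$, and every true gate has $\tau\le(k+1)\Lambda$. Exactly one rail of each path payload bit is true.

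Since $1+(k+1)\Lambda\le H/2$, the formulas for $V^*$ show that each decision state has a unique optimal action, with gap at least $H/2$. It leads to the false rail in the safety case and to the true rail in the goal case. Fact (d) recovers the bit. ∎

### C.6 Proof of Theorems 3.2 and 3.3

The operators (9) and (10) are unitary for all tables, so we can run any $T$-query learner on the random table. By Lemma C.5, it recovers all path payloads with probability at least $0.99\cdot2/3=0.66$. By Lemma C.2, it raises the expectation of $\Phi$ by at least $kW/4$.

Queries to states other than rows commute with $\Phi$. For (9), fact (b) and Lemma C.3 give $\|[\Phi,G_{s,a}]\|\le4\sqrt{12p\rho}$. For (10), write $\chi(z)=\int\widehat\chi(\xi)e^{i\xi z}\,d\xi$. The same two results give

$$\|[\Phi,U]\|\le2\sqrt{12\rho}\int|\xi\,\widehat\chi(\xi)|\,d\xi=O(\sqrt\rho),$$

and another use of (b) gives $\|[\Phi,G_{s,a}]\|=O(\sqrt{p\rho})$. In both cases, fact (a) yields

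$$T=\Omega\left(\frac{kW}{\sqrt{p\rho}}\right).$$

We have $kW\ge S/(2\Lambda)$ and $k\ge\mu/(96\Lambda)$. For safety instances, $\rho=1/k$ gives $T=\widetilde\Omega(S\sqrt{\mu/p})$, which together with Lemma C.1 proves Theorem 3.2. For goal instances, $\rho\le2\lambda/(kA)$ gives $T=\widetilde\Omega(S\sqrt{A\mu/p})$, which proves Theorem 3.3. ∎
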